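\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{claim}{Claim}

\let\sss=\scriptscriptstyle
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\bm{1}}
\newcommand{\OP}{\bm{O}_{P}}
\newcommand{\VF}{\mathcal{V}_{\sss F}}
\newcommand{\VH}{\mathcal{V}_{\sss H}}
\newcommand{\WHF}{W_{\sss HF}}
\newcommand{\hW}{\hat W_{\sss HF}}

\begin{document}

\title{Inconsistency of Local Topology Inference from One Noisy Trajectory under First-Order Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interaction topology of a mobile robotic network determines how its formation moves.
Li, He, Cai and Guan (arXiv:2205.00243, Theorem~4) state that, under first-order formation control with constant input and Gaussian observation noise, least squares recovers the local topology from $k_s$ observations with error $\bm{O}(1/k_s)$.
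We show that this statement is false, so that no proof of it at full strength exists.
A short testing argument gives two three-robot formations such that every estimator, even with an infinite record, errs by at least $1/3$ with probability above $0.3$ on one of them.
For any fixed formation with nonzero speed, we then show that the least squares estimate tends to the uniform averaging matrix as its two deterministic observation windows grow.
The rate $1/k_s$ does hold for its row sums.
Finally, we prove a finite-sample error bound in terms of the smallest eigenvalue of the Gram matrix.
With a corrected input filter, a full-rank transient and a long steady window, the error is of the order of the noise level when that level is small.
\end{abstract}

\section{Introduction}
A mobile robotic network (MRN) holds a formation by letting each robot correct its position against a few neighbors.
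The weights used in these corrections form the interaction topology.
An observer who learns them can predict the motion and single out influential robots.
It therefore matters, for both coordination and security, how much of the topology a noisy trajectory reveals.

Li, He, Cai and Guan \cite{source} studied this question for an observer with a limited sensing range.
They restrict attention to robots whose in-neighbors are all visible, subtract an estimate of the formation input, and apply ordinary least squares (OLS).
Their main result \cite[Theorem~4]{source} asserts that, with high probability, the error is $\bm{O}(1/k_s)$ in the number $k_s$ of observations.

Our aim was a simpler proof of that theorem.
We do not give one, because the theorem is false.
The trajectory is the sum of a common drift, a constant offset and an exponentially decaying transient.
When the shape input is unknown, the drift and the offset are compatible with every admissible topology.
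Only the transient tells topologies apart, and its total energy is finite.
The proof in \cite{source} goes wrong where it applies the growth rate of the largest eigenvalue of a Gram matrix to the smallest one.
Our contributions, all within the model of \cite{source}, are the following.

\begin{itemize}
\item We give an explicit counterexample that applies to every estimator.
It covers the readings of $k_s$ as a sample size, as the time at which the formation becomes steady, and as the empirical estimate of that time.

\item We compute the limit of the OLS estimator for a fixed moving formation and deterministic windows.
Its row sums converge at rate $1/k_s$.
With a steady window of fixed length, the full matrix does so if and only if a single robot is observed.

\item We give a valid finite-sample bound with a short proof, and we correct the input filter.
For a full-rank transient, a long steady window and a small noise level $\sigma$, the corrected estimator has error of order $\sigma$.
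This order cannot be improved uniformly in the topology when a follower's row is inferred.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} states the model and the claim.
Section~\ref{sec:limit} disproves the claim.
Section~\ref{sec:ols} analyzes the OLS estimator, and Section~\ref{sec:conclusion} concludes.
The theorems are proved in the Appendix, without using any result of \cite{source}.

\section{Related Work}\label{sec:related}
\textit{Topology inference from noisy observations}.
The model, the range-shrink strategy and the estimator are those of \cite{source}.
We refer throughout to the arXiv text of May 2022, and have not examined the later revised version.
Li, He, Chen and Guan \cite{causality} treat networks driven by process noise, and their OLS bound contains a non-vanishing term due to observation noise.
For a related model without process noise, Li, He and Dimarogonas \cite[Eq.~(17)]{inverse} bound the OLS error by the norm of the noise divided by the least singular value of the data, and deduce an $\bm{O}(1)$ upper bound.
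Theorem~\ref{th:finite} uses the same inequality.
The bias of least squares under sensor noise is also known for Prony's method \cite{prony} and for dynamic mode decomposition \cite{dmd}.

\textit{Statistical tools}.
Wu \cite{wu} showed that consistent estimation in nonlinear regression requires the squared differences between competing mean responses to have a divergent sum.
Theorem~\ref{th:two} is a quantitative Gaussian instance of this principle, proved by Le Cam's two-point method \cite[Ch.~2]{tsybakov}.
Theorem~\ref{th:limit} separates a trending regressor from stationary ones and rescales it, following Sims, Stock and Watson \cite{ssw}.

These tools are classical.
What this paper adds is their application to the formation model: the counterexample, the explicit limit of the estimator, and the corrected guarantees.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
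The robots are indexed by $\mathcal{V}=\{1,\dots,n\}$.
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\one$ for an all-one vector, $\mathbf{e}_n$ for the last coordinate vector, and $\Phi$ for the standard normal distribution function.
Superscripts on vectors select coordinates.
The notation $U_k=\OP(\delta_k)$ means that $\limsup_k\Pr\{\|U_k\|>C\delta_k\}\to0$ as $C\to\infty$.
As in \cite{source}, each spatial dimension is treated separately.

\subsection{Formation Control}
A \emph{formation} consists of a row-stochastic topology matrix $W=[w_{ij}]$, a shape vector $h$, a speed $c\neq0$ and an initial state $z_0$.
It evolves by
\begin{equation}\label{eq:model}
z_{t+1}=Wz_t+u,\qquad u=(I-W)h+c\,\mathbf{e}_n .
\end{equation}
Robot $n$ is the leader and moves at the constant speed $c$, so the last row of $W$ is $\mathbf{e}_n^\T$.
The other robots are followers.
Every formation below satisfies the stability assumption of \cite{source}.

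\begin{assumption}[Stability]\label{as:stable}
$W$ has $1$ as an algebraically simple eigenvalue, and the rest of its spectrum lies in the open unit disk.
\end{assumption}

\subsection{Observations and the Local Topology Estimator}
The observer sees a fixed set $\VF$ of $n_f$ robots through
\begin{equation}
\tilde z_t^{\sss F}=z_t^{\sss F}+\omega_t,\qquad \omega_t\sim N(0,\sigma^2I_{n_f})\ \text{i.i.d.},\quad \sigma>0 .
\end{equation}
With the interaction range known, the range-shrink strategy selects a set $\VH\subseteq\VF$ of $n_h\ge1$ robots whose in-neighbors all lie in $\VF$.
The target is $\WHF=[w_{ij}]_{i\in\VH,\,j\in\VF}$, which satisfies
\begin{equation}\label{eq:shrink}
(Wv)^{\sss H}=\WHF v^{\sss F}\ \text{ for all }v,\qquad \WHF\one=\one .
\end{equation}

The times $0,\dots,k_s$ are used for regression.
The next $L_s$ steps, which we call the steady window, are used to estimate the input.
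Put $\hat c(k,L)=\one^\T(\tilde z^{\sss F}_{k+L}-\tilde z^{\sss F}_{k})/(n_fL)$ and fix a reference robot $i\in\VF$.
After cancellation of common terms, the estimators of \cite{source} take the following form.
\begin{itemize}
\item \textbf{Input estimator}:
\begin{equation}\label{eq:input}
\hat c=\hat c(k_s,L_s),\qquad
\hat h^{\sss F}=\frac1{L_s}\sum_{t=k_s+1}^{k_s+L_s}(\tilde z_t^{\sss F}-\tilde z_t^{i}\one).
\end{equation}
\item \textbf{Topology estimator}:
\begin{equation}\label{eq:ols}
\hW=YX^\T(XX^\T)^{-1},\qquad X=[x_0,\dots,x_{k_s-1}],\quad Y=[y_1,\dots,y_{k_s}],
\end{equation}
where $x_t=\tilde z_t^{\sss F}-\hat h^{\sss F}$ and $y_t=\tilde z_t^{\sss H}-\hat h^{\sss H}-\hat c\,\mathbb{I}$.
\end{itemize}
In \cite{source}, $\mathbb{I}$ marks the robot identified as the leader, if there is one.
We allow any $\mathbb{I}\in\{0,1\}^{n_h}$, possibly depending on the data.

\subsection{Problem of Interest}\label{sec:claim}
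Given a tolerance $\epsilon>0$ and a window length $L_c$, let
\[
P_1(L_c)=1-2e^{-n_fL_c\epsilon^2/\sigma^2},\qquad P_3(k)=1-2e^{-(k+n_h)} .
\]

\begin{claim}[Theorem 4 of \cite{source}]
If the interaction range is known, then $\|\hW-\WHF\|=\bm{O}(1/k_s)+\bm{o}(1/k_s^2)$ with probability at least $P_1(L_c)P_3(k_s)$.
\end{claim}

In \cite{source}, $k_s$ is introduced as the \emph{$\epsilon$-steady time}, after which the state stays within $\epsilon$ of its steady trajectory in the $1$-norm.
Its empirical version is
\begin{equation}\label{eq:rule}
k_s=\inf\{k:\ |\hat c(k,L_c)-\hat c_b|\le 8\epsilon/\sqrt{L_c}\},
\end{equation}
where $\hat c_b=\hat c(k_b,L_c)$ for a time $k_b$ in the $\epsilon$-steady stage.
For a fixed formation and a fixed $\epsilon$, the steady time is a fixed number.
A rate in $k_s$ therefore has content only if something varies, and we consider three readings.
\begin{itemize}
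\item[R1.] The formation and $\epsilon,\sigma,L_c$ are fixed, and $k_s\to\infty$ is a sample size. This is the regime of the proof in \cite{source}.
\item[R2.] The formation and $\sigma$ are fixed, and $k_s$ is the $\epsilon$-steady time. Here $\epsilon\to0$, with $L_c$ growing so that $P_1(L_c)$ stays informative.
\item[R3.] The parameters $\epsilon,\sigma,L_c$ are fixed, and $k_s$ is the $\epsilon$-steady time or is given by \eqref{eq:rule}. The formation varies so that $k_s\to\infty$, and the implied constant does not vary with it.
\end{itemize}
In each reading, the Claim implies the much weaker statement
\begin{equation}\label{eq:weak}
\liminf\big(\Pr\{\|\hW-\WHF\|<1/3\}-P_1(L_c)\big)\ge0 .
\end{equation}
We first disprove \eqref{eq:weak} in all three readings, and then determine what $\hW$ does estimate.

\section{Limits of Inference from One Trajectory}\label{sec:limit}
\subsection{Steady Pattern and Transient}
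Convergence to a steady pattern is standard (cf.\ \cite[Lemma~1]{source}).
We also need to know that the transient is summable and that the steady offset places no constraint on $W$.

\begin{lemma}\label{le:steady}
Every formation satisfies
\begin{equation}\label{eq:steady}
z_t=ct\one+s+\eta_t,\qquad \eta_t=W^t(z_0-s),\qquad \sum_{t\ge0}\|\eta_t\|<\infty,
\end{equation}
where $s$ is the unique solution of $(I-W)s=u-c\one$ with $s^n=z_0^n$.
Given $W$, $c$ and $z_0$, every $s$ with $s^n=z_0^n$ arises from some $h$.
\end{lemma}
\begin{proof}
The subspace $\mathcal{U}=\{v:v^n=0\}$ is invariant under $W$.
By Assumption~\ref{as:stable}, the restriction $B=W|_{\mathcal U}$ has spectral radius less than one.
Hence $I-B$ is invertible and $\kappa=\sum_t\|B^t\|$ is finite.
Since $u-c\one\in\mathcal U$, the vector $s=z_0^n\one+(I-B)^{-1}(u-c\one)$ is the unique solution.
Substitution in \eqref{eq:model} gives $\eta_{t+1}=W\eta_t$ with $\eta_0\in\mathcal U$, which proves \eqref{eq:steady}.
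A prescribed $s$ is obtained from $h=s+c(I-B)^{-1}(\one-\mathbf{e}_n)$.
\end{proof}

\subsection{A Lower Bound for Every Estimator}
By an \emph{estimator} we mean any measurable function of the infinite record $(\tilde z_t^{\sss F})_{t\ge0}$.
This includes \eqref{eq:ols} with any rule for choosing $k_s$, $L_s$ and $\mathbb{I}$ from the data.

\begin{theorem}[Indistinguishable topologies]\label{th:two}
Consider two formations with the same $c$, $s$, $\VF$, $\VH$ and $\sigma$, with trajectories $z_t,z_t'$ and local topologies $\WHF,\WHF'$.
Then $D^2=\sum_{t\ge0}\|(z_t'-z_t)^{\sss F}\|^2$ is finite.
For every estimator, on at least one of the two formations,
\begin{equation}\label{eq:two}
\Pr\left\{\text{error}\ge\tfrac12\|\WHF-\WHF'\|\right\}\ge\Phi\left(-\frac{D}{2\sigma}\right),
\end{equation}
where the error is the spectral-norm distance to the true local topology.
\end{theorem}
\begin{proof}
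See Appendix~\ref{ap:two}.
\end{proof}

The bound \eqref{eq:two} does not depend on the observation time.
By Lemma~\ref{le:steady}, any two admissible topologies can be given the same $c$ and $s$.

\subsection{The Counterexample}
Take three robots with $\VH=\VF=\mathcal V$.
Fix $c\ne0$, $s\in\mathbb{R}^3$, $b\in(0,1)$ and $M>0$.
For $a\in\{1/4,3/4\}$, let
\begin{equation}\label{eq:example}
W_a=\begin{bmatrix}a&0&1-a\\0&b&1-b\\0&0&1\end{bmatrix},\qquad
h_a=s+\begin{bmatrix}c/(1-a)\\c/(1-b)\\0\end{bmatrix},\qquad
z_0=s+\begin{bmatrix}\sigma\\M\\0\end{bmatrix}.
\end{equation}
Both formations satisfy Assumption~\ref{as:stable} and have steady offset $s$.
Their transients are
\begin{equation}\label{eq:extransient}
\eta_t=[\sigma a^t,\ Mb^t,\ 0]^\T .
\end{equation}
To meet the geometric conditions of \cite{source}, place the robots and the observer on parallel lanes, farther apart than the obstacle detection radius.
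Let the observer move at speed $c$, and take the ranges large enough that $\VH=\mathcal V$ at all times.
The lane coordinates are the same for both values of $a$, so they carry no information about $a$.

\begin{corollary}[The Claim is false]\label{co:false}
For all $b$ and $M$, every estimator has error at least $1/3$ with probability greater than $0.3$ on one of the formations \eqref{eq:example}.
If $L_c\epsilon^2\ge\sigma^2$, then \eqref{eq:weak} fails on this family in each of the readings R1--R3.
\end{corollary}
\begin{proof}
We have $\frac12\|W_{1/4}-W_{3/4}\|=\sqrt2/4>1/3$, and by \eqref{eq:extransient}
\[
\frac{D^2}{\sigma^2}=\sum_{t\ge0}\left((3/4)^t-(1/4)^t\right)^2=\frac{16}{7}-\frac{32}{13}+\frac{16}{15}<1 .
\]
Since $\Phi(-1/2)>0.3$, Theorem~\ref{th:two} gives the first assertion.
On the other hand, $P_1(L_c)\ge1-2e^{-3}>0.9$.
It thus suffices to find, in each reading, a sequence with $k_s\to\infty$ along which the same estimator is applied to both formations.
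One value of $a$ then violates \eqref{eq:weak}.
In R1 this is immediate.

Suppose that $k_s$ is the $\epsilon$-steady time.
Take $b=7/8$, and for each large $k$ arrange that $Mb^{k-1}=9\epsilon/8$, by varying $\epsilon$ in R2 or $M$ in R3.
In both cases $\sigma a^k/\epsilon\to0$.
Hence, for large $k$,
\[
\|\eta_{k-1}\|_1>\epsilon>\tfrac{63}{64}\epsilon+\sigma a^k=\|\eta_k\|_1 .
\]
As $\|\eta_t\|_1$ decreases in $t$, both formations have $k_s=k$.

Suppose finally that $k_s$ is given by \eqref{eq:rule}.
Fix $b$ and let $M\to\infty$, with a common $k_b$ in the steady stage of both formations.
Then $\hat c_b=\OP(1)$, whereas for each fixed $k$
\[
\hat c(k,L_c)=-Mb^k(1-b^{L_c})/(3L_c)+\OP(1).
\]
Thus $k_s\to\infty$ in probability on both formations.
\end{proof}

Corollary~\ref{co:false} also rules out the almost sure convergence stated after Theorem~4 in \cite{source}.
Since it holds for every estimator, neither the constrained least squares nor the de-regularization suggested there can restore consistency.

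\section{Performance Analysis of the Least Squares Estimator}\label{sec:ols}
\subsection{Convergence of the Estimator}
Let $\Pi=I-\one\one^\T/n_f$, and let $J$ be the $n_h\times n_f$ matrix with all entries equal to $1/n_f$.
Define
\begin{equation}
\alpha=\one^\T(s^{\sss F}-\hat h^{\sss F})/n_f,\qquad
p=\Pi(s^{\sss F}-\hat h^{\sss F}),\qquad
q=p^{\sss H}+c\one-\hat c\,\mathbb{I}.
\end{equation}
With $\nu_t=\eta_t^{\sss F}+\omega_t$, Lemma~\ref{le:steady} gives the identities
\begin{equation}\label{eq:xy}
x_t=(ct+\alpha)\one+p+\nu_t,\qquad y_{t+1}=(ct+\alpha)\one+q+\nu_{t+1}^{\sss H}.
\end{equation}
Let $\bar\nu$ be the average of $\nu_t$ over $k_s<t\le k_s+L_s$.
By \eqref{eq:input},
\begin{equation}\label{eq:filter}
s^{\sss F}-\hat h^{\sss F}=(s^i+\bar\nu^i)\one-\bar\nu,\qquad
\hat c-c=\frac{\one^\T(\nu_{k_s+L_s}-\nu_{k_s})}{n_fL_s}.
\end{equation}
For a fixed formation and deterministic windows, it follows that
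\begin{equation}\label{eq:tight}
p=-\Pi\bar\nu=\OP(L_s^{-1/2}),\qquad \hat c-c=\OP(L_s^{-1}),\qquad \alpha,\,q=\OP(1).
\end{equation}

\begin{theorem}[Limit of $\hW$]\label{th:limit}
Fix a formation (so $c\ne0$) and $\sigma>0$.
Let $k_s\to\infty$, with $k_s$ and $L_s=L_s(k_s)\ge1$ deterministic.
Then
\begin{align}
\hW&=J+\frac{qp^\T}{4\sigma^2+\|p\|^2}+\OP(k_s^{-1/2}),\label{eq:limit}\\
(\hW-\WHF)\one&=\frac{1}{ck_s}\cdot\frac{6\sigma^2q}{4\sigma^2+\|p\|^2}+\OP(k_s^{-3/2})=\OP(k_s^{-1}).\label{eq:rows}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:limit}.
\end{proof}

Equation \eqref{eq:rows} is the part of the Claim that survives.
The drift excites the direction $\one$, and in that direction the rate is $1/k_s$.
However, $\WHF\one=\one$ is known in advance.
The next result shows that the failure in the other directions is not special to the example \eqref{eq:example}.

\begin{corollary}\label{co:all}
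Under the assumptions of Theorem~\ref{th:limit}, the following hold.
\begin{itemize}
\item[i)] If $L_s\to\infty$, then $\hW\to J$ in probability, whatever the true topology.
\item[ii)] If $L_s$ is fixed and $n_f\ge2$, then $\Pr\{\|\hW-\WHF\|\le\delta_{k_s}\}\to0$ for every deterministic sequence $\delta_k\to0$.
\item[iii)] If $n_f=1$, then the Claim holds in reading R1: for some $C$ and all large $k_s$, the error is at most $C/k_s$ with probability at least $P_1(L_c)P_3(k_s)$.
\end{itemize}
\end{corollary}
\begin{proof}
Part i) follows from \eqref{eq:tight} and \eqref{eq:limit}.
Part iii) follows from \eqref{eq:rows}, because $P_1(L_c)$ is a fixed number less than one.

For ii), fix $j\in\VH$ and put $f(p,\gamma)=(p^j+\gamma)p^j/(4\sigma^2+\|p\|^2)$.
By \eqref{eq:limit}, $\hat w_{jj}-1/n_f$ is within $\OP(k_s^{-1/2})$ of either $f(p,c)$ or $f(p,c-\hat c)$.
The variables $p$ and $\hat c$ are independent, being functions of $(\Pi\omega_t)_t$ and $(\one^\T\omega_t)_t$ respectively.
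By \eqref{eq:filter}, they converge in law to an independent pair $(p_*,c_*)$, where $p_*\sim N(0,\sigma^2\Pi/L_s)$ has a density on $\one^\perp$.

For all real $\gamma$ and $w$, the polynomial $(p^j+\gamma)p^j-w(4\sigma^2+\|p\|^2)$ is nonzero on $\one^\perp$.
Indeed, its constant term is nonzero if $w\ne0$, and its quadratic part is nonzero if $w=0$, since $n_f\ge2$.
Hence $f(p_*,c)$ and $f(p_*,c-c_*)$ have no atoms.
Therefore $\limsup_{k_s}\Pr\{|\hat w_{jj}-w_{jj}|\le\delta\}$ tends to zero as $\delta\to0$, which proves ii).
\end{proof}

\begin{remark}[The invalid step]\label{re:gap}
Part~1 of \cite[Appendix~C]{source} passes from $\|XX^\T\|=\bm{O}(k_s^3)$ to $XX^\T\succeq\beta_1k_s^3I$ with $\beta_1>0$.
For a unit vector $v\perp\one$, however, the drift cancels in \eqref{eq:xy}, and
\[
v^\T XX^\T v=\sum_{t<k_s}\big(v^\T(p+\nu_t)\big)^2=\OP(k_s).
\]
So for a fixed formation with $n_f\ge2$, the smallest eigenvalue of $XX^\T$ is of order at most $k_s$.
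\end{remark}

\subsection{Accuracy Analysis}
A correct finite-sample bound results from keeping that eigenvalue explicit.
Put $\beta=q-\WHF p$.
By \eqref{eq:shrink}, \eqref{eq:xy} and $\eta_{t+1}=W\eta_t$,
\begin{equation}\label{eq:residual}
y_{t+1}-\WHF x_t=\beta+\omega_{t+1}^{\sss H}-\WHF\omega_t .
\end{equation}

\begin{theorem}[Finite-sample accuracy of $\hW$]\label{th:finite}
Let $k_0\ge1$.
With probability at least $P_3(k_0)$, the bound
\begin{equation}\label{eq:finite}
\|\hW-\WHF\|\le\Big(\|\beta\|+\sigma(1+\sqrt{n_h})\sqrt{6n_f}\Big)\sqrt{\frac{k_s+1}{\lambda_{\min}(XX^\T)}}
\end{equation}
holds simultaneously for all $k_s\ge k_0$ and all values of $\hat h^{\sss F}$, $\hat c$ and $\mathbb{I}$ for which $XX^\T$ is invertible.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:finite}.
\end{proof}

Because the bound is simultaneous, it also covers the data-dependent time \eqref{eq:rule} whenever that time is at least $k_0$.
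For bounded $\beta$ it would give the rate $1/k_s$ if $\lambda_{\min}(XX^\T)$ grew like $k_s^3$, which Remark~\ref{re:gap} excludes.
It does give a small error over a finite horizon when the transient is large in every direction.
Our results are thus compatible with good accuracy in finite simulations such as those of \cite{source}.

\subsection{Extensions and Discussions}
The input filter has a separate defect.
By \eqref{eq:tight}, $\beta=c(\one-\mathbb{I})+\OP(L_s^{-1/2})$, which does not vanish when $\mathbb{I}$ marks only the leader and $\VH$ contains a follower.
The reason is that $\hat h^{\sss F}$ estimates the steady offsets $s$, which include the followers' lag, rather than the shape $h$.
Choosing $\mathbb{I}=\one$ removes this term and makes it unnecessary to identify the leader.
Convergence is then recovered as the noise level decreases.

\begin{theorem}[Accuracy under small noise]\label{th:small}
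Fix a formation and let $\sigma\to0$.
\begin{itemize}
\item[i)] Suppose that, for a fixed $k_s$, the vectors $z_t^{\sss F}-s^{\sss F}+s^i\one$, $0\le t<k_s$, span $\mathbb{R}^{n_f}$.
With $\mathbb{I}=\one$ and deterministic $L_s\ge1/\sigma$, we have $\|\hW-\WHF\|=\OP(\sigma)$.
\item[ii)] Suppose that $\VH$ contains a follower.
There is $\gamma>0$ such that, for every small $\sigma$, some second formation with the same edges between distinct robots has the following property.
Every estimator has error at least $\gamma\sigma$ with probability greater than $0.3$ on one of the two formations.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:small}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The $\bm{O}(1/k_s)$ guarantee of \cite[Theorem~4]{source} is false, and no other estimator can provide it for all formations in that model.
For a fixed moving formation and growing deterministic windows, least squares tends to uniform averaging, while its row sums converge at the stated rate.
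In place of the guarantee we proved a finite-sample bound and, under a rank condition, a small-noise rate for a corrected filter.
We have not treated i) the choice of $k_s$ that best balances the transient against the accumulated noise, or ii) the rates attainable when the observer keeps exciting the formation.

\appendix

\subsection{Proof of Theorem \ref{th:two}}\label{ap:two}
\begin{proof}
Let $d_t=(z_t'-z_t)^{\sss F}=(\eta_t'-\eta_t)^{\sss F}$.
By Lemma~\ref{le:steady}, $D<\infty$.
Let $P$ and $P'$ be the two laws of the record, and put $\theta=D/\sigma$.
Under $P$, the likelihood ratio of the observations up to time $T$ is
\[
\Lambda_T=\exp\Big\{\sigma^{-2}\sum_{t\le T}\big(d_t^\T\omega_t-\tfrac12\|d_t\|^2\big)\Big\}.
\]
This is a martingale with $\mathbb{E}\Lambda_T^2\le e^{\theta^2}$.
It therefore converges almost surely and in $L^2$ to $\Lambda=dP'/dP$, which has the law of $e^{\theta Z-\theta^2/2}$ with $Z$ standard normal.
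For every event $A$,
\[
P(A^c)+P'(A)\ge\mathbb{E}\min\{1,\Lambda\}=2\Phi(-\theta/2),
\]
where the expectation is computed by splitting at $Z=\theta/2$.
Let $A$ be the event that the estimate is at distance less than $\frac12\|\WHF-\WHF'\|$ from $\WHF$.
The error is at least this amount on $A^c$ for the first formation, and on $A$ for the second.
One of $P(A^c)$ and $P'(A)$ is at least $\Phi(-\theta/2)$, which proves \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem \ref{th:limit}}\label{ap:limit}
\begin{proof}
Write $k=k_s$ and $\langle f_t\rangle=k^{-1}\sum_{t<k}f_t$.
Let $\approx$ denote equality up to $\OP(k^{-1/2})$.

\begin{itemize}
\item \textit{Part 1: Separating the drift.}
\end{itemize}
Let the rows of $Q$ be an orthonormal basis of $\one^\perp$, with $Q$ empty if $n_f=1$.
Put $g=Qp$, so that $\|g\|=\|p\|$ and $g^\T Q=p^\T$.
Define
\[
S=\begin{bmatrix}\one^\T/(n_fck)\\ Q\end{bmatrix},\qquad \xi_t=Sx_t,\qquad r_t=y_{t+1}-Jx_t .
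\]
Since $S$ is invertible, \eqref{eq:ols} is equivalent to
\begin{equation}\label{eq:change}
\hW-J=\langle r_t\xi_t^\T\rangle\langle\xi_t\xi_t^\T\rangle^{-1}S .
\end{equation}
By \eqref{eq:xy} and $\one^\T p=0$,
\[
r_t=q+\nu_{t+1}^{\sss H}-J\nu_t,\qquad
\xi_t=\begin{bmatrix}t/k+\zeta_t\\ g+Q\nu_t\end{bmatrix},\qquad
\zeta_t=\frac{\alpha+\one^\T\nu_t/n_f}{ck}.
\]

\begin{itemize}
\item \textit{Part 2: Averaging.}
\end{itemize}
We have $\langle t/k\rangle\approx\frac12$, $\langle(t/k)^2\rangle\approx\frac13$ and $\langle\nu_t\nu_t^\T\rangle\approx\sigma^2I$.
The averages of $\nu_t$, $\nu_{t+1}$, $(t/k)\nu_t$, $(t/k)\nu_{t+1}$ and $\nu_{t+1}\nu_t^\T$ are all $\approx0$.
With $\omega$ in place of $\nu$, these statements follow from Chebyshev's inequality, since each entry is an average of uncorrelated variables of bounded variance.
The terms containing $\eta$ have expected norm $\bm{O}(1/k)$, because $\sum_t\|\eta_t\|<\infty$.

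Next, $\langle\zeta_t^2\rangle=\OP(k^{-2})$, so $\zeta_t$ can be dropped by the Cauchy--Schwarz inequality.
The vectors $g$ and $q$ are $\OP(1)$ and do not depend on $t$.
They factor out of the averages, and no independence is needed.
Using $JQ^\T=0$, we obtain
\[
\langle r_t\xi_t^\T\rangle\approx q\begin{bmatrix}\tfrac12&g^\T\end{bmatrix},\qquad
\langle\xi_t\xi_t^\T\rangle\approx G=\begin{bmatrix}\tfrac13&\tfrac12g^\T\\ \tfrac12g&\sigma^2I+gg^\T\end{bmatrix}.
\]

\begin{itemize}
\item \textit{Part 3: Solving the normal equations.}
\end{itemize}
The Schur complement of the entry $\frac13$ in $G$ is $\sigma^2I+gg^\T/4$, which is positive definite.
So $G^{-1}$ is a continuous function of $g$.
It follows that $G^{-1}=\OP(1)$ and $\langle\xi_t\xi_t^\T\rangle^{-1}\approx G^{-1}$.
Direct multiplication gives $[\,6\sigma^2\ \ g^\T\,]\,G=(4\sigma^2+\|g\|^2)\,[\,\frac12\ \ g^\T\,]$, and hence
\[
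\langle r_t\xi_t^\T\rangle\langle\xi_t\xi_t^\T\rangle^{-1}\approx\frac{q\,[\,6\sigma^2\ \ g^\T\,]}{4\sigma^2+\|p\|^2}.
\]
Insert this in \eqref{eq:change}.
The matrix $S$ is bounded and its first row is $\bm{O}(1/k)$, which gives \eqref{eq:limit}.
Since $S\one=[1/(ck),0,\dots,0]^\T$ and $J\one=\WHF\one$, we also obtain \eqref{eq:rows}.
\end{proof}

\subsection{Proof of Theorem \ref{th:finite}}\label{ap:finite}
\begin{proof}
Write $k=k_s$ and $E=Y-\WHF X$.
Then $\hW-\WHF=EX^\T(XX^\T)^{-1}$, so
\begin{equation}\label{eq:basic}
\|\hW-\WHF\|\le\|E\|\big/\sqrt{\lambda_{\min}(XX^\T)} .
\end{equation}
Let $N_k^2=\sum_{t=0}^k\|\omega_t\|^2$.
The rows of $\WHF$ are probability vectors, so $\|\WHF\|\le\sqrt{n_h}$.
Thus \eqref{eq:residual} gives
\begin{equation}\label{eq:E}
\|E\|\le\sqrt{k}\,\|\beta\|+(1+\sqrt{n_h})N_k .
\end{equation}
The variable $N_k^2/\sigma^2$ is chi-square with $m=n_f(k+1)\ge k+n_h$ degrees of freedom, and $\mathbb{E}e^{N_k^2/(4\sigma^2)}=2^{m/2}$.
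By Markov's inequality,
\[
\Pr\{N_k^2>6m\sigma^2\}\le2^{m/2}e^{-3m/2}\le e^{-(k+n_h)} .
\]
The sum of these probabilities over $k\ge k_0$ is at most $2e^{-(k_0+n_h)}$.
Outside the union of these events, \eqref{eq:basic} and \eqref{eq:E} give \eqref{eq:finite}.
\end{proof}

\subsection{Proof of Theorem \ref{th:small}}\label{ap:small}
\begin{proof}
i) Since $\sum_t\|\eta_t\|<\infty$ and $1/L_s\le\sigma$, both $\bar\nu$ and $\hat c-c$ are $\OP(\sigma)$.
With $\mathbb{I}=\one$ this gives $\beta=\OP(\sigma)$, and so $\|E\|=\OP(\sigma)$ by \eqref{eq:E}.
By \eqref{eq:filter}, $x_t=z_t^{\sss F}-s^{\sss F}+s^i\one+\OP(\sigma)$.
Hence $\lambda_{\min}(XX^\T)$ tends in probability to a positive constant, and \eqref{eq:basic} proves the assertion.

ii) For $0<\tau\le\frac12$, let $W'=(1-\tau)W+\tau I$.
This matrix has the same off-diagonal support and the same last row as $W$, and it satisfies Assumption~\ref{as:stable}.
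By Lemma~\ref{le:steady}, its shape vector can be chosen so that $z_0$, $c$ and $s$ are unchanged.
With $B$ and $\kappa$ as in the proof of that lemma, the restriction $B'=(1-\tau)B+\tau I$ satisfies
\[
\sum_{t\ge0}\|(B')^t\|\le\sum_{j\ge0}\|B^j\|(1-\tau)^j\sum_{t\ge j}\binom tj\tau^{t-j}=\frac{\kappa}{1-\tau}\le2\kappa .
\]
The difference $d_t=\eta_t'-\eta_t\in\mathcal U$ obeys $d_0=0$ and $d_{t+1}=B'd_t+\tau(I-B)\eta_t$.
Therefore
\[
D\le\sum_t\|d_t\|\le2\kappa\tau\sum_t\|(I-B)\eta_t\|\le C\tau
\]
for a constant $C>0$ that depends only on the first formation.
For $\sigma\le C/2$, take $\tau=\sigma/C$, so that $D\le\sigma$.
Theorem~\ref{th:two} then gives the assertion with $\gamma=\|(I-W)_{\sss HF}\|/(2C)$.
This number is positive, because a zero follower row of $I-W$ would make $I-B$ singular.
\end{proof}

\begin{thebibliography}{9}
\bibitem{source}
Y.~Li, J.~He, L.~Cai, and X.~Guan, ``Local topology inference of mobile robotic networks under formation control,'' arXiv:2205.00243, 2022.

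\bibitem{causality}
Y.~Li, J.~He, C.~Chen, and X.~Guan, ``Topology inference for network systems: Causality perspective and non-asymptotic performance,'' arXiv:2106.01031, 2021.

\bibitem{inverse}
Y.~Li, J.~He, and D.~V. Dimarogonas, ``Inverse inference on cooperative control of networked dynamical systems,'' arXiv:2504.13701, 2025.

\bibitem{prony}
M.~Kahn, M.~S. Mackisack, M.~R. Osborne, and G.~K. Smyth, ``On the consistency of Prony's method and related algorithms,'' \emph{J. Comput. Graph. Statist.}, vol.~1, no.~4, pp.~329--349, 1992.

\bibitem{dmd}
S.~T.~M. Dawson, M.~S. Hemati, M.~O. Williams, and C.~W. Rowley, ``Characterizing and correcting for the effect of sensor noise in the dynamic mode decomposition,'' \emph{Exp. Fluids}, vol.~57, 2016, arXiv:1507.02264.

\bibitem{wu}
C.-F. Wu, ``Asymptotic theory of nonlinear least squares estimation,'' \emph{Ann. Statist.}, vol.~9, no.~3, pp.~501--513, 1981.

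\bibitem{tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ssw}
C.~A. Sims, J.~H. Stock, and M.~W. Watson, ``Inference in linear time series models with some unit roots,'' \emph{Econometrica}, vol.~58, no.~1, pp.~113--144, 1990.
\end{thebibliography}

\end{document}
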